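# Trajectory Alignment with a Fair Coin: A Short Proof of NP-Completeness

Claude

*Autonomous unpublished manuscript*

## Abstract

Direct trajectory alignment asks for a policy that generates one of a given list of expert trajectories with the largest possible probability. Li, Liu and Yang [2025] introduced this problem, and their main hardness theorem states that it is NP-complete. Their argument passes through an auxiliary weighted problem, builds trajectories by breadth-first search, and then fits a transition kernel to the weights.

We give a proof that needs none of these stages. The environment is fixed: it has two states and two actions, and every state is a fair coin toss. One formula turns a graph $G$ on $n$ vertices into $n$ trajectories, and the optimal alignment probability is exactly $\alpha(G)/2^n$, where $\alpha(G)$ is the independence number. The proof also gives more than the original theorem, since the problem is NP-complete, and hard to approximate, in this one environment.

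## 1 Introduction

In reinforcement learning, good behavior is often easier to demonstrate than to describe by a reward. Li, Liu and Yang [2025] therefore score a policy by the probability that its whole trajectory belongs to a list supplied by an expert. Their Theorem 1 states that optimizing this score is NP-complete, which motivates the structural assumptions in their *Trajectory Graph Learning* algorithms.

They trace the difficulty to *conflicts*: two trajectories may demand different actions in the same state at the same step. To prove hardness, they first show that a promise version of maximum-weight independent set is NP-complete (their Theorem 5). They then traverse the graph, completing partial trajectories so as to create conflicts (Algorithm 5). Finally, they assign and normalize transition probabilities to match the vertex weights (Algorithm 6). The last two stages are delicate, because a choice made for one edge can affect others.

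We keep their idea of representing edges by conflicts, and make two changes. First, each vertex gets its own time step, at which it disagrees with all of its neighbors at once. Second, the states are coin tosses, so every sequence we write down is feasible and all sequences have the same weight. No traversal is needed, and there are no probabilities to fit.

**Our Contributions**

- **A short proof of the hardness theorem.** We reduce directly from unweighted Independent Set (Theorem 1). The entire proof is Appendix A.1, and its only outside ingredient is the NP-completeness of Independent Set.
- **Hardness in one fixed environment.** The proof uses two states, two actions, and dynamics that do not depend on the input. It also preserves approximation ratios (Corollary 1).
- **The role of weights.** Theorem 1 does not need the original argument's intermediate claim that weighted graphs can be represented by trajectories. For completeness, we prove that claim when the total weight is at most one, which covers the original hard instances. We also show that bounding only the weights of independent sets is not enough (Propositions 1 and 2).

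**Related work** The only earlier proof of Theorem 1 that we know of is that of Li, Liu and Yang [2025]. Two older lines of work are close to ours.

**Conflict graphs** Ebenegger, Hammer and de Werra [1984] use conflict graphs to pass between independent sets and the maximization of pseudo-Boolean functions. A related classical identity is
$$\alpha(G)=\max_{x\in\{0,1\}^n}\sum_{v}x_v\prod_{u\sim v}(1-x_u);$$
see Abello et al. [2001] for its continuous form. Our trajectory for vertex $v$ encodes the $v$-th summand, so the underlying combinatorial idea is not new. Our contribution is to realize it as trajectories of a fixed two-state process. We do not assume the identity.

**Policies with limited information** Finding an optimal deterministic memoryless policy under partial observability is NP-hard [Littman, 1994; see also Lusena et al., 2001]. Vlassis et al. [2012] and Banijamali et al. [2018] reduce Independent Set to other restricted policy problems, using graph-dependent environments and the Motzkin–Straus theorem. Papadimitriou and Tsitsiklis [1982] show that it is NP-complete to decide whether two agents with private observations can always choose an acceptable pair of actions. Reading their agents as two time steps gives another route to the hardness of trajectory alignment. That route depends on their reduction and needs a state space that grows with the input.

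## 2 Problem Formulation

A finite-horizon Markov decision process (MDP) consists of finite sets $\mathcal S$ of states and $\mathcal A$ of actions, an initial distribution $\mu$, a transition kernel $\mathbb P$, and a horizon $H$. As in the original theorem, a *policy* is a sequence $\pi=(\pi_h)_{h=1}^H$ of maps $\pi_h:\mathcal S\to\mathcal A$.

The *weight* of a trajectory $\tau=(s_1,a_1,\dots,s_H,a_H)$ is
$$w(\tau)=\mu(s_1)\prod_{h=1}^{H-1}\mathbb P(s_{h+1}\mid s_h,a_h).$$
We say that $\pi$ *follows* $\tau$ if $\pi_h(s_h)=a_h$ for every $h$. A policy generates $\tau$ with probability $w(\tau)$ if it follows $\tau$, and with probability zero otherwise. For a nonempty set $\mathcal T_{\rm sel}$ of $M$ expert trajectories, the probability of generating a member of the set is therefore
$$J(\pi)=\sum_{\tau\in\mathcal T_{\rm sel}:\ \pi\text{ follows }\tau}w(\tau).$$

**Notation** We write $[n]=\{1,\dots,n\}$ and $J^*=\max_\pi J(\pi)$. Graphs are simple and undirected, $u\sim v$ means that $u$ and $v$ are adjacent, and $\alpha(G)$ is the largest size of an independent set of $G$.

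## 3 Hardness of Direct Trajectory Alignment

We first state the decision problem, which is the one in Appendix A.3 of Li, Liu and Yang [2025], and then the environment.

**Definition 1 (Direct Trajectory Alignment).** *The input is an MDP given by tables, an explicit list $\mathcal T_{\rm sel}$ of distinct trajectories, and a threshold $p$. The probabilities and the threshold are rationals written in binary. The question is whether some policy has $J(\pi)\ge p$.*

**Definition 2 (Fair-Coin MDP).** *In the fair-coin MDP, $\mathcal S=\mathcal A=\{0,1\}$ and $\mu(s)=\mathbb P(s'\mid s,a)=1/2$ for all $s,a,s'$.*

**Theorem 1.** *Direct Trajectory Alignment is NP-complete. It remains NP-complete in the fair-coin MDP, where only $H$, $\mathcal T_{\rm sel}$ and $p$ vary.*

**Remark.** The trajectory of vertex $v$ is in state $1$ at step $v$ and at the steps indexed by the neighbors of $v$. It takes action $1$ only at step $v$. The choice of $\pi_v(1)$ is then a choice between $v$ and its neighbors. The proof is in Appendix A.1, and Appendix A.2 gives an example.

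**Remark.** Since $J$ can be evaluated in polynomial time, finding an optimal policy is NP-hard as well. Allowing randomized rules $\pi_h(\cdot\mid s)$ does not change $J^*$. Indeed, an episode meets each pair $(h,s)$ at most once, so all actions can be sampled independently in advance. The value of a randomized policy is thus an average of values of deterministic ones.

**Remark.** The environment cannot be made smaller. With one action there is only one policy. With one state, following any expert trajectory gives $J=1$.

The same reduction gives hardness of approximation.

**Corollary 1.** *Fix $\varepsilon\in(0,1)$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time algorithm always returns a policy with $J(\pi)\ge J^*/M^{1-\varepsilon}$, even in the fair-coin MDP.*

**Remark.** The exponent is best possible, since following a heaviest expert trajectory achieves at least $J^*/M$. The proof is in Appendix A.3.

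## 4 Conflict Graphs with Prescribed Weights

This section is independent of Theorem 1. It concerns the assertion, made within the original proof, that a weighted graph can be represented by trajectories with the given weights.

**Definition 3 (Conflict Graph; Li, Liu and Yang, 2025).** *Two trajectories conflict if at some step their states agree and their actions differ. The conflict graph has vertex set $\mathcal T_{\rm sel}$ and an edge for each conflicting pair.*

**Proposition 1.** *Let $G$ be a graph on $[n]$ with positive rational weights $c_v$ such that $\sum_v c_v\le1$. In polynomial time one can construct an MDP with deterministic transitions and trajectories $\tau_1,\dots,\tau_n$ with conflict graph $G$ and $w(\tau_v)=c_v$.*

**Remark.** The proof, in Appendix A.4, lets two trajectories meet once if their vertices are adjacent and never otherwise. The original hard instances have $c_v=1/(n+1)$ and threshold $k/(n+1)$. For these, Proposition 1 gives $J^*=\alpha(G)/(n+1)$, because a set of trajectories is followed by a common policy exactly when no two of them conflict. Hence hardness does not depend on the exponentially small weights of the fair-coin MDP.

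Algorithm 6 of Li, Liu and Yang [2025] assumes only that each *independent set* has weight at most one. Under that assumption an exact representation need not exist.

**Proposition 2.** *In any MDP, if five trajectories have the five-cycle as their conflict graph, then one of them has weight at most $1/3$.*

**Remark.** The five-cycle with all weights $2/5$ therefore has no exact representation, although its independent sets have weight at most $4/5$. This affects the intermediate assertion, not the truth of the hardness theorem. The proof is in Appendix A.5.

## 5 Conclusions and Future Work

The NP-completeness of direct trajectory alignment follows from writing each vertex of a graph as a trajectory of a fair coin. The expert list alone carries the hardness, so bounding the numbers of states and actions does not remove it. Our reduction uses a horizon as long as the list. It leaves aside how the best achievable approximation ratio depends on $H$ when $H$ is much smaller than $M$.

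## A Technical Appendices

### A.1 Proof of Theorem 1

*Proof.* **Step 1: Membership in NP.** A policy is a table of $H|\mathcal S|$ actions. This has polynomial size, because the input lists a trajectory of length $H$. The value $J(\pi)$ is a sum of at most $M$ products of $H$ input rationals, so it can be computed exactly and compared with $p$ in polynomial time.

**Step 2: Reduction from Independent Set.** Given a graph $G$ on $[n]$ and $k\in[n]$, it is NP-complete to decide whether $\alpha(G)\ge k$ [Garey and Johnson, 1979]. Take the fair-coin MDP with $H=n$ and $p=k/2^n$. For each vertex $v$, list the trajectory $\tau_v$ whose state–action pair at step $h$ is
$$
(s_h,a_h)=
\begin{cases}
(1,1)&\text{if }h=v,\\
(1,0)&\text{if }h\sim v,\\
(0,0)&\text{otherwise.}
\end{cases}
\tag{1}
$$
This instance has $O(n^2)$ bits and is computable in polynomial time. The trajectories are distinct and each has weight $2^{-n}$. Hence $J(\pi)=|I_\pi|/2^n$, where $I_\pi=\{v:\pi\text{ follows }\tau_v\}$.

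1. **Every $I_\pi$ is independent.** If $u\sim v$, then following $\tau_v$ requires $\pi_v(1)=1$, while following $\tau_u$ requires $\pi_v(1)=0$.

2. **Every independent set $I$ lies in some $I_\pi$.** Put $\pi_h(s)=1$ if $s=1$ and $h\in I$, and $\pi_h(s)=0$ otherwise. Let $v\in I$. Then $\pi$ agrees with the first line of (1) because $v\in I$, with the second because no neighbor of $v$ is in $I$, and with the third because $\pi_h(0)=0$.

Therefore $J^*=\alpha(G)/2^n$, and $J^*\ge p$ if and only if $\alpha(G)\ge k$. $\square$

### A.2 Example: A Path on Three Vertices

For the path $1\sim2\sim3$, formula (1) gives the following state–action pairs.

| | $h=1$ | $h=2$ | $h=3$ |
|---|---|---|---|
| $\tau_1$ | $(1,1)$ | $(1,0)$ | $(0,0)$ |
| $\tau_2$ | $(1,0)$ | $(1,1)$ | $(1,0)$ |
| $\tau_3$ | $(0,0)$ | $(1,0)$ | $(1,1)$ |

The policy that takes action $1$ only in state $1$ at steps $1$ and $3$ follows $\tau_1$ and $\tau_3$. It attains $J^*=2/8$.

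### A.3 Proof of Corollary 1

*Proof.* Zuckerman [2007] proved that, for each $\varepsilon>0$, approximating the maximum clique of an $n$-vertex graph within a factor $n^{1-\varepsilon}$ is NP-hard. By complementing the graph, the same holds for the maximum independent set.

The instance in Appendix A.1 has $M=n$. From a policy with $J(\pi)\ge J^*/M^{1-\varepsilon}$, we compute in polynomial time the independent set $I_\pi$, whose size is $2^nJ(\pi)\ge\alpha(G)/n^{1-\varepsilon}$. $\square$

### A.4 Proof of Proposition 1

*Proof.* Let $\mathcal S=\mathcal A=\{0,1,\dots,n\}$, and let action $a$ always lead to state $a$. Put $\mu(v)=c_v$ for $v\in[n]$ and $\mu(0)=1-\sum_v c_v$. List the edges as $e_1,\dots,e_m$ and set $H=2m+1$.

The trajectory $\tau_v$ is in state $0$ at each step $2j$ with $v\in e_j$, and in state $v$ at all other steps. Each of its actions names its next state, and its last action is $v$. It starts at $v$ and all its transitions have probability one, so $w(\tau_v)=c_v$.

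For $u\ne v$, the trajectories $\tau_u$ and $\tau_v$ share a state at step $h$ exactly when $h=2j$ and $e_j=\{u,v\}$. At such a step their actions are $u$ and $v$, which differ. Thus they conflict exactly when $u\sim v$. $\square$

### A.5 Proof of Proposition 2

*Proof.* Read the five trajectories as strings $s_1a_1s_2a_2\cdots$. Define a graph $F$ on them by joining two strings when the first position at which they differ holds an action. Such a pair conflicts, so $F$ is a spanning subgraph of the five-cycle.

Take the first position at which the five strings do not all agree, and group them by their symbol there. If this position holds a state, $F$ has no edges between groups. If it holds an action, $F$ has all edges between groups. So either $F$ or its complement is disconnected. The five-cycle and its complement are both connected, so $F$ omits an edge of the cycle. It is then a subgraph of a five-vertex path, and has an independent set $X$ of size three.

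If two trajectories in $X$ share a history $(s_1,a_1,\dots,s_h)$, they share the action $a_h$, since otherwise they would be adjacent in $F$. We can therefore define a history-dependent rule that takes this action after every history occurring in $X$, and acts arbitrarily elsewhere. The rule generates each $\tau\in X$ with probability $w(\tau)$. These three events are disjoint, so their probabilities sum to at most one, and one of them is at most $1/3$. $\square$
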